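# When Can $I(1)$ Series Be Nonlinearly Cointegrated? Heteroskedasticity and a Critical Number of Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Work on nonlinear cointegration often maintains that the regressand, like the $d$ regressors, is $I(1)$. This article determines when that is compatible with a nonlinear long-run relation. Here $I(1)$ means a martingale trend with bounded conditional moments of its increments, plus a transitory term. The regressors are driftless, with conditional covariance bounded away from singularity. Given a Lipschitz-type bound on the cointegrating function or a density condition on the shocks, we prove that for $d\le2$ the function is linear up to a term with bounded local averages, whatever the form of the heteroskedasticity. The same holds for all $d$ if volatility is deterministic or a common scalar factor, or if the function is concave. For $d\ge3$ and state-dependent volatility the conclusion fails. We construct martingales that obey an exact nonlinear relation, although their linear regression is spurious. For $d\ge6$, each series can even be a Gaussian random walk. The construction rests on a spiralling solution of degree one to a uniformly elliptic equation in $\mathbb R^3$.

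## 1 Introduction

Following Engle and Granger (1987), a cointegration analysis first classifies the series as $I(1)$ and then asks whether a long-run relation ties them together. Nonlinear analyses tend to keep the first step and generalize the second. Hanck and Massing (2021), building on Shin (1994), Cavaliere and Taylor (2006) and Choi and Saikkonen (2010), test for a relation $y_t=g(x_t)+u_t$ under heteroskedasticity. They describe both $y_t$ and $x_t$ as $I(1)$, and they pretest both in their application to the environmental Kuznets curve. They also suggest that stochastic volatility could be accommodated. This raises a question that precedes any test: which nonlinear relations can hold among heteroskedastic $I(1)$ series at all?

Many particular transformations are known to destroy the $I(1)$ property (Granger and Hallman, 1991; Corradi, 1995; Wagner, 2015). The literature has responded by leaving the regressand unrestricted (Park and Phillips, 2001) or by weakening the notion of integration (Berenguer-Rico and Gonzalo, 2014). Tjøstheim (2020) reviews these difficulties. Duffy, Mavroeidis and Wycherley (2023) and Duffy and Mavroeidis (2024) generate nonlinear cointegration from nonlinear autoregressions. Their limiting trends include regulated and kinked Brownian motions, which are not martingales. We know of no earlier work that determines when the usual notion of $I(1)$ can be retained.

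We show that the answer depends on the number of regressors and on the type of heteroskedasticity. Under the assumptions of Section 2:

1. With one or two regressors, nonlinear cointegration implies linear cointegration. Variance breaks, leverage and arbitrary dependence of volatility on the past are allowed, as are endogeneity and serial correlation (Theorem 1).
2. The same is true for any number of regressors if volatility is deterministic or a common scalar factor, or if $g$ is bounded on one side by an affine function (Theorem 1).
3. With three or more regressors and state-dependent volatility, there are nonlinearly cointegrated martingales whose linear regression residuals are of order $\sqrt T$. Seven Gaussian random walks can be related in this way (Theorem 2).

The threshold comes from elliptic equations. In continuous time, a smooth function $G$ of a martingale with covariance rate $a$ is a local martingale if $\operatorname{tr}(aD^2G)=0$. In the plane, Lipschitz solutions are affine by the estimates of Morrey (1938) and Nirenberg (1953). The difficulty in Theorem 1 is that time is discrete, $g$ need not be continuous, and the relation holds only up to an unbounded error. There is then no equation for $g$, and yet we must rule out nonlinear terms that grow arbitrarily slowly.

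In three dimensions, Safonov (1988) found homogeneous solutions of every degree in $(0,1)$. Han, Nadirashvili and Yuan (2003) proved that those of degree one are linear. Le, Sun and Tran (2026) disproved interior $W^{1,1}$ estimates. The preprint arXiv:2612.20067 constructs smooth unbounded entire solutions with decaying gradient, and concludes that a bounded gradient forces a classical solution to be affine precisely in dimensions one and two. Such sublinear solutions contribute only $o(\sqrt T)$ to $y_t$. Theorem 2 needs a nonlinearity as large as the stochastic trend, so it needs degree one. We obtain this by combining dilation with rotation (Proposition 3). To our knowledge, no such solution was available in $\mathbb R^3$.

Section 2 sets up the model. Section 3 states the results, Section 4 discusses their implications, and Section 5 concludes. Appendix A contains the proofs.

We write $E_t$ for expectation given $\mathcal F_t$, where $(\mathcal F_t)_{t\ge0}$ is a filtration to which all series are adapted. A prime denotes transposition and $\Delta$ differencing. The ball of radius $r$ around $x$ is $B_r(x)$, with $B_r=B_r(0)$, and $|A|$ is the Lebesgue measure of a set $A$. For $K\ge1$, $\mathcal A_K$ is the set of symmetric matrices with eigenvalues in $[K^{-1},K]$. Positive constants $c,C$ may change from line to line.

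## 2 The Model and Assumptions

We consider the cointegrating regression
$$y_t=\delta(t)+g(x_t)+u_t,\qquad t=0,1,2,\ldots, \tag{1}$$
where $x_t\in\mathbb R^d$, $\delta$ is a polynomial and $g$ is a Borel function. Unlike Hanck and Massing (2021), we use no triangular array, so $g$ does not depend on the sample size.

Call an adapted process $v_t$ **transitory** if
$$|v_t|\le \eta_0+\sum_{j=0}^{t-1}c_j\eta_{t-j}\quad\text{a.s. for all }t, \tag{2}$$
where the constants $c_j\ge0$ are summable, $\eta_t\ge0$ is adapted, $E\eta_0^2<\infty$ and $E_{t-1}\eta_t^2\le1$.

This covers stable ARMA processes whose shocks have bounded conditional second moments, and all bounded adapted processes. No independence from the regressors is required. Transitory processes are bounded in $L^2$. Their sums are transitory, and so is $E_t|v_{t+1}|$.

**Assumption 1** (integration). There are martingales $X_t\in\mathbb R^d$ and $Y_t\in\mathbb R$ starting at zero, a polynomial $\delta_y$ and a constant $K\ge1$ such that

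1. $x_t-X_t$ and $y_t-\delta_y(t)-Y_t$ are transitory;
2. $E_{t-1}(\Delta Y_t)^2\le K$ and $E_{t-1}|\Delta X_t|^{d+4}\le K$;
3. $\Sigma_t:=E_{t-1}(\Delta X_t\Delta X_t')\ge K^{-1}I$.

Part 1 is the Beveridge and Nelson (1981) decomposition. It holds if the differences are linear processes with coefficients satisfying $\sum_j j\|C_j\|<\infty$ and martingale difference shocks of bounded conditional variance. Part 3 excludes cointegration among the regressors. Parts 2 and 3 give $\Sigma_t\in\mathcal A_K$, and within these bounds volatility may depend on the past in any way. The joint conditional covariance of $(\Delta X_t,\Delta Y_t)$ may be singular, with a null direction that moves over time.

**Assumption 2** (cointegration). The error $u_t$ in (1) is transitory.

**Assumption 3** (regularity). At least one of the following holds.

- (a) $|g(x)-g(\tilde x)|\le K(1+|x-\tilde x|)$ for all $x,\tilde x$.
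- (b) For each $r>0$ there is $c_r>0$ such that, a.s. for all $t$, the conditional law of $x_{t+1}$ given $\mathcal F_t$ dominates $c_r$ times Lebesgue measure on $B_r(E_tx_{t+1})$.

Condition (a) allows kinks and bounded jumps. Condition (b) places no restriction on $g$. It holds if $x_{t+1}$ is conditionally Gaussian with covariance in a fixed class $\mathcal A_{K'}$.

The last condition is used only where stated. Let $\Gamma_{t,h}=E_t\sum_{j=1}^h\Sigma_{t+j}$ be the conditional covariance of $X_{t+h}$.

**Assumption 4.** There are non-random matrices $A_{t,h}$ and numbers $\epsilon_h\to0$ such that $\|\Gamma_{t,h}/\operatorname{tr}\Gamma_{t,h}-A_{t,h}\|\le\epsilon_h$ a.s. for all $t\ge0$ and $h\ge1$.

This says that the past carries no information about the shape of long-horizon covariances. It holds in each of the following cases:

- $\Sigma_t$ is deterministic.
- $\Sigma_t=\sigma_t^2\Sigma$ with any predictable scalar $\sigma_t$.
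- $E_t\Sigma_{t+j}-E\Sigma_{t+j}\to0$ uniformly as $j\to\infty$.

## 3 Existence of Nonlinear Cointegration

### 3.1 Roadmap

Section 3.2 turns the assumptions into an approximate mean value property of $g$. It then shows that any unbounded nonlinearity, seen at a suitable scale, solves an elliptic equation. Section 3.3 treats the cases in which that equation has only affine solutions. Section 3.4 constructs a nonlinear solution in three dimensions and builds cointegrated systems from it.

### 3.2 Saddle functions

**Lemma 1.** *Under Assumptions 1–3, $g$ is locally integrable. Its local average $\bar g(x)=|B_1|^{-1}\int_{B_1(x)}g$ has the following properties, for some constant $C$.*

*(i) $|\bar g(x)-\bar g(\tilde x)|\le C(1+|x-\tilde x|)$ and $\int_{B_1(x)}|g-\bar g(x)|\le C$ for all $x,\tilde x$. Moreover, $Y_t-\bar g(X_t)$ is transitory.*

*(ii) For every $x$ and every $t\ge C|x|$ there is $F\in\mathcal F_t$ with $P(F)>0$ such that*
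$$\sup_{h\ge0}\big|E[\bar g(x+X_{t+h}-X_t)\mid F]-\bar g(x)\big|\le C. \tag{3}$$

Call a continuous $G:\mathbb R^d\to\mathbb R$ a **saddle function** with constant $K$ if it has the following property. Whenever a quadratic polynomial $\phi$ touches $G$ locally from above (below), some $a\in\mathcal A_K$ satisfies $\operatorname{tr}(aD^2\phi)\ge0$ ($\le0$). This is the Pucci class of Caffarelli and Cabré (1995).

**Proposition 1.** *Let Assumptions 1–3 hold and let $1<\gamma<2$. Suppose that $\bar g-\ell$ is unbounded for every affine $\ell$. Then there are $R_n\to\infty$, $e_n\to\infty$ and affine functions $\ell_n$ such that*
$$G_n(x):=(\bar g-\ell_n)(R_nx)/e_n \tag{4}$$
*converges locally uniformly to a non-affine saddle function $G$ with constant $K$, and $|G(x)|\le C(1+|x|)^\gamma$.*

The normalization $e_n$ may diverge arbitrarily slowly. This is what yields a bounded remainder below, rather than one of order $o(|x|)$. The rescaling strategy follows Avellaneda and Lin (1989) and Serra (2015). Compactness comes from an occupation bound for discrete-time martingales, Lemma 3 in the appendix. Kuo and Trudinger (1990) give related estimates on lattices.

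### 3.3 Cases in which cointegration is linear

**Proposition 2.** *For every $K$ there is $\alpha\in(0,1)$ with the following property. If $d\le2$ and $G$ is a saddle function with constant $K$ such that $|G(x)|\le C(1+|x|)^\gamma$ for some $\gamma<1+\alpha$, then $G$ is affine.*

This is the Morrey–Nirenberg theorem for non-smooth solutions. We include the approximation argument for completeness; compare Jensen (1995).

**Theorem 1.** *Let Assumptions 1–3 hold, together with at least one of the following conditions:*

- *(i) $d\le2$;*
- *(ii) Assumption 4;*
- *(iii) $g$ is bounded above, or bounded below, by an affine function.*

*Then there is $\beta\in\mathbb R^d$ such that*
$$\sup_x\int_{B_1(x)}|g(w)-\beta'w|\,dw<\infty. \tag{5}$$
*Under Assumption 3(a), $g(x)-\beta'x$ is itself bounded. Moreover, $y_t-\delta_y(t)-\beta'x_t$ is transitory, and*
$$\sum_{t=1}^\infty E(\Delta Y_t-\beta'\Delta X_t)^2<\infty. \tag{6}$$

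By (6), the stochastic trend of $y_t$ is a fixed linear combination of the trends of $x_t$, up to a convergent martingale. Condition (iii) covers all concave and all convex functions.

**Remark 1.** Three simple examples show the role of the assumptions.

- The bound on $E_{t-1}(\Delta Y_t)^2$ is needed. The product of two independent Gaussian random walks is a martingale.
- The lower bound on $\Sigma_t$ is needed. Let $h(s)=\sqrt{1+s^2}$, with second derivative $\ddot h$. Then $h(x_1)-h(x_2)$ is a martingale along the diffusion with covariance rate $\operatorname{diag}(\ddot h(x_2),\ddot h(x_1))$.
- Assumption 3 cannot simply be dropped. For independent simple random walks $S_t$ and $\tilde S_t$, the series $\tilde S_t$ is a Borel function of $S_t+\sqrt2\,\tilde S_t$.

### 3.4 Three or more regressors

The mechanism is easiest to see in four dimensions, with a classical function (Lawson and Osserman, 1977; Han, Nadirashvili and Yuan, 2003):
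$$G(x)=(x_1^2+x_2^2-x_3^2-x_4^2)/|x|.$$
Put $Jx=(-x_2,x_1,-x_4,x_3)'$. Then $\operatorname{tr}D^2G=-5G/|x|^2$ and $G(x+sJx)=\sqrt{1+s^2}\,G(x)$. Hence $\operatorname{tr}(aD^2G)=0$ for $a=I+5(Jx)(Jx)'/|x|^2$. Extra variance in one state-dependent direction cancels the drift that curvature would otherwise create.

No homogeneous example of degree one exists in three dimensions. We use a spiral symmetry instead. That device is familiar from work on singular solutions (Mooney, 2017), and Mooney (2021) surveys the related questions on solutions of degree one. Let $O_\theta$ denote rotation by the angle $\theta$ about the $x_3$-axis.

**Proposition 3.** *There are a Lipschitz function $G:\mathbb R^3\to\mathbb R$ that is smooth away from the origin, a constant $K$ and a Borel map $a:\mathbb R^3\to\mathcal A_K$ such that*
$$\operatorname{tr}\big(a(x)D^2G(x)\big)=0\quad(x\ne0),\qquad G(\lambda x)=\lambda\,G(O_{\log\lambda}x)\quad(\lambda>0). \tag{7}$$
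*Moreover, $D^2G\ne0$ at every point off the $x_3$-axis.*

Every rescaling of $G$ is a rotated copy of $G$, so its nonlinearity is the same at all scales.

Let $\hat u_1,\ldots,\hat u_T$ be the OLS residuals from the *linear* regression of $y_t$ on $x_t$ and a time polynomial of any fixed degree.

**Theorem 2.** *For every $d\ge3$ there are martingales $x_t\in\mathbb R^d$ and $y_t\in\mathbb R$ and a Lipschitz function $g$ such that*

- *(i) $y_t=g(x_t)$ for all $t$, Assumptions 1–3 hold, and $E_{t-1}(\Delta y_t)^2$ is bounded away from zero;*
- *(ii) $T^{-2}\sum_{t=1}^T\hat u_t^2$ is bounded away from zero in probability.*

*For $d\ge6$ the system can be chosen so that each of the $d+1$ series is a random walk with i.i.d. Gaussian increments, each increment being independent of the past of the whole system.*

The two theorems together show that, under Assumptions 1–3, nonlinear cointegration without linear cointegration is possible if and only if $d\ge3$. Every such system violates Assumption 4.

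## 4 Implications for Applied Work

### 4.1 Residual-based tests

Let $\hat\eta=(T^2\hat\omega^2)^{-1}\sum_{t\le T}\big(\sum_{j\le t}\hat u_j\big)^2$ be the statistic of Shin (1994) computed from the linear residuals. Here $\hat\omega^2$ is the Bartlett estimator with truncation lag $l=o(T)$.

**Corollary 1.** *(i) Under the conditions of Theorem 1, if the fitted polynomial has degree at least that of $\delta_y$, then $T^{-1}\sum_t\hat u_t^2=O_p(1)$.*

*(ii) For the systems constructed in Theorem 2, $\hat\eta\to\infty$ in probability.*

In the cases of Theorem 1, a linear regression therefore removes the stochastic trend whatever $g$ is. A bounded nonlinear term may remain, and it can still affect a stationarity test.

With three regressors, a linear regression can look spurious although an exact relation holds. With six, this can happen when every series has a flat variance profile. The heteroskedasticity then lies entirely in the conditional correlations, where univariate diagnostics cannot find it.

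### 4.2 Kuznets curves and money demand

An inverse U-shaped relation is bounded above. Theorem 1(iii) applies for any number of regressors, and (5) forces $\beta=0$. Under Assumptions 1–3, emissions that follow such a curve thus have no divergent stochastic trend. It is known that powers of an integrated series are not $I(1)$. The theorem shows that no other functional form, and no volatility process within our bounds, resolves the conflict.

The money demand equation of Hanck and Massing (2021) has two regressors, so Theorem 1(i) is the relevant case. Its logistic term shifts the intercept and is bounded, which agrees with (5). Long-run slopes that differ between a high and a low interest rate regime would contradict (5).

These conclusions concern the interpretation of the model. The test of Hanck and Massing does not rely on $y_t$ being $I(1)$.

## 5 Concluding remarks

For $I(1)$ series in the sense of Assumption 1, heteroskedasticity helps decide which long-run relations can exist. An unbounded nonlinearity requires at least three regressors and a covariance whose shape depends persistently on the past. With both, the nonlinearity can be as large as the trends themselves.

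Our results do not cover drifting regressors, unbounded volatility, or mixing errors that violate (2). We also leave open whether the Gaussian random walk version of Theorem 2 holds for $3\le d\le5$.

## Appendix A. Proofs

Besides standard linear elliptic theory and stochastic calculus, we use four known results. In them, $a$ is a measurable map into $\mathcal A_K$, and constants depend only on $d$ and $K$.

**(F1)** There are $c,\epsilon>0$ such that, if $0\le\phi\in W^{2,d}(B_2)$ and $\operatorname{tr}(aD^2\phi)=-f\le0$ a.e., then $\inf_{B_1}\phi\ge c(\int_{B_1}f^\epsilon)^{1/\epsilon}$. This is due to Krylov; see inequality (3) in Sirakov (2018).

**(F2)** For $d=2$ there are $\alpha\in(0,1)$ and $C$ such that every solution $u\in W^{2,2}_{\rm loc}(B_{2R})$ of $\operatorname{tr}(aD^2u)=0$ satisfies
$$|\nabla u(x)-\nabla u(\tilde x)|\le C|x-\tilde x|^\alpha R^{-1-\alpha}\sup_{B_{2R}}|u|\qquad(x,\tilde x\in B_R).$$
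See Morrey (1938), Nirenberg (1953), Gilbarg and Trudinger (2001, Chapter 12) and Baernstein and Kovalev (2005).

**(F3)** A saddle function that attains its supremum is constant (Caffarelli and Cabré, 1995, Proposition 4.9).

**(F4)** The equation $dU=a(U)^{1/2}dW$, $U_0=0$, with $W$ a standard Brownian motion, has a weak solution (Krylov, 1980, Section 2.6).

The first lemma shows that the system can reach any location while its transitory terms stay small.

**Lemma 2.** *Let Assumption 1 hold and let $v_t$ be transitory. There is $C$ such that, for every $x$ and $t\ge C|x|$, we have $|X_t-x|\le C$ and $\sup_{h\ge0}E_t|v_{t+h}|\le C$ on some $F\in\mathcal F_t$ with $P(F)>0$.*

*Proof.* Let $\theta_s$ be the unit vector pointing from $X_{s-1}$ to $x$, or any fixed unit vector if the two coincide. Conditionally on $\mathcal F_{s-1}$, the variable $\theta_s'\Delta X_s$ has mean zero, variance at least $K^{-1}$ and fourth moment at most $K$. By Hölder's inequality, the conditional mean of its positive part is bounded below. The Paley–Zygmund inequality then gives $P(\theta_s'\Delta X_s\ge c\mid\mathcal F_{s-1})\ge c$ for some $c\in(0,1)$.

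With $\eta_s$ as in (2), choose $L\ge1$ so large that $P(\eta_0\le L)>0$ and, by Markov's inequality, the events
$$F_s=\{\theta_s'\Delta X_s\ge c,\ |\Delta X_s|\le L,\ \eta_s\le L\}$$
have conditional probability at least $c/2$. Then $F=\{\eta_0\le L\}\cap F_1\cap\dots\cap F_t$ has positive probability. On $F$, (2) gives $E_t|v_{t+h}|\le L(1+\sum_jc_j)$.

Also on $F$, the distances $r_s=|X_s-x|$ satisfy $r_s^2\le r_{s-1}^2-2cr_{s-1}+L^2$. Hence $r_s\le r_{s-1}-c/2$ if $r_{s-1}\ge L^2/c$, and $r_s\le L^2/c+L$ otherwise. It follows that $r_t\le\max\{|x|-ct/2,\ L^2/c+L\}$. ∎

*Proof of Lemma 1.* Put $\varpi=\delta_y-\delta$. By Assumptions 1 and 2, $w_t=Y_t+\varpi(t)-g(x_t)$ is transitory.

Under Assumption 3(a), $g-\bar g$ is bounded. The two bounds in (i) follow, and $Y_t+\varpi(t)-\bar g(X_t)$ is transitory.

Under Assumption 3(b), put $m_t=E_tx_{t+1}$. Since $|m_t-X_t|\le E_t|x_{t+1}-X_{t+1}|$, the process $v_t=|m_t-X_t|+E_t|w_{t+1}|+K$ is transitory. Almost surely,
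$$c_r\int_{B_r(m_t)}|g-Y_t-\varpi(t+1)|\le E_t|g(x_{t+1})-Y_t-\varpi(t+1)|\le v_t. \tag{8}$$
Apply Lemma 2 to $v_t$ and evaluate (8) on $F$ with $r=2C+2$. For every $x$ this gives a number $b_x$ such that $\int_{B_2(x)}|g-b_x|$ is bounded uniformly in $x$. Thus $g$ is locally integrable and $|\bar g(\tilde x)-b_x|\le C$ for $|\tilde x-x|\le1$. The two bounds in (i) follow. Now (8) with $r=1$ shows that $Y_t+\varpi(t+1)-\bar g(m_t)$ is transitory, and hence so is $Y_t+\varpi(t+1)-\bar g(X_t)$.

In either case, take expectations. Since $EY_t=0$ and $E|\bar g(X_t)|\le C(1+\sqrt t)$, the polynomial $\varpi$ is constant. This proves (i).

For (ii), apply Lemma 2 to $Y_t-\bar g(X_t)$. Uniformly in $x,t,h$,
$$E[\bar g(x+X_{t+h}-X_t)\mid F]=E[Y_{t+h}\mid F]+O(1)=E[Y_t\mid F]+O(1)=\bar g(x)+O(1).\qquad∎$$

Let $\xi$ be independent of everything else, with density $p(w)\propto(1+|w|^2)^{-(d+2)/2}$. It has mean zero and finite moments of all orders below two.

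**Lemma 3.** *Let $Z_h$ be a martingale with $Z_0=0$ whose increments obey the bounds imposed on $\Delta X_t$ in Assumption 1. There are positive constants $c,r_0,L$, depending only on $d$ and $K$, with the following property. Let $r\ge r_0$ and $N=\lceil Lr^2\rceil$, and let $H$ be uniform on $\{0,\ldots,N-1\}$ and independent of $(Z,\xi)$. Then $P(Z_H+\xi\in A)\ge c$ for every Borel set $A\subset B_{2r}$ with $|A|\ge|B_r|/2$.*

*Proof.* Let $\tau=N\wedge\min\{h:|Z_h|\ge5r\}$. Then
$$K^{-1}E\tau\le E|Z_\tau|^2\le50r^2+2\Big(E\sum_{h=1}^{\tau}|\Delta Z_h|^4\Big)^{1/2}\le50r^2+C(E\tau)^{1/2}.$$
So $E\tau\le Cr^2$ for $r\ge1$, and $P(\tau=N)\le C/L$.

Define continuous functions $m>0$ and $a$ by
$$m(w)=E\sum_{h<\tau}p(w-Z_h),$$
$$m(w)a(w)=E\sum_{h<\tau}\Delta Z_{h+1}\Delta Z_{h+1}'\int_0^1(1-s)\,p(w-Z_h-s\Delta Z_{h+1})\,ds .$$
The ratio $p(w-v)/p(w)$ lies between $c(1+|v|)^{-d-2}$ and $C(1+|v|)^{d+2}$. The moment bound of order $d+4$ therefore gives $a\le CI$. Restricting to $|\Delta Z_{h+1}|\le C$, which retains half of the conditional variance in each direction for large $C$, gives $a\ge cI$.

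Apply Taylor's formula to $z\mapsto E\psi(z+\xi)$ and use the martingale property. For smooth compactly supported $\psi$ this yields
$$E\psi(Z_\tau+\xi)-E\psi(\xi)=\int m\operatorname{tr}(aD^2\psi). \tag{9}$$
Since $p$ and $ma$ are bounded, (9) extends to compactly supported $\psi\in W^{2,1}$.

Solve $\operatorname{tr}(aD^2\phi)=-\mathbf 1_A$ in $B_{4r}$ with zero boundary values. The solution lies in $W^{2,q}$ for all finite $q$ and satisfies $0\le\phi\le Cr^2$ (Gilbarg and Trudinger, 2001, Theorems 9.15 and 9.1). By (F1), $\phi\ge cr^2$ on $B_{2r}$.

Let $\chi$ be smooth and convex, vanish near zero, have slope in $[0,1]$ and satisfy $\chi(s)\ge s-1$. Then $\psi=\chi(\phi)$ has compact support in $B_{4r}$, and $\operatorname{tr}(aD^2\psi)\ge-\mathbf 1_A$. Also, $\psi(Z_\tau+\xi)=0$ unless $|\xi|>r$ or $\tau=N$. So (9) gives
$$\int_Am\ge(cr^2-1)P(|\xi|<2r)-Cr^2\big\{P(|\xi|>r)+C/L\big\}.$$
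For large $L$ and $r_0$ the right side is at least $cr^2/2$. Finally, $NP(Z_H+\xi\in A)\ge\int_Am$. ∎

*Proof of Proposition 1.*

**Step 1: choice of scales.** The function $e(R)=\min_{\ell\text{ affine}}\sup_{B_R}|\bar g-\ell|$ is nondecreasing and at most $C(1+R)$. If it were bounded, the minimizers would converge along a subsequence to an affine function within bounded distance of $\bar g$. Hence $e(R)\to\infty$.

Choose $R_n\ge n$ at which $e(R)/R^\gamma$ is at least half its supremum over $R\ge n$. With $e_n=e(R_n)$,
$$e(\lambda R_n)\le2\lambda^\gamma e_n\qquad(\lambda\ge1).$$
Let $\ell_n$ be a minimizer on $B_{R_n}$ and define $G_n$ by (4). The minimizers on $B_{2^jR_n}$ and $B_{2^{j+1}R_n}$ differ by at most $C2^{j\gamma}e_n$ on the smaller ball. They therefore differ by at most $C2^{j\gamma}2^{i-j}e_n$ on $B_{2^iR_n}$ for $i>j$. Summing over $j<i$ and using $\gamma>1$, we obtain
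$$|G_n(x)|\le C(1+|x|)^\gamma,\qquad \min_\ell\sup_{B_1}|G_n-\ell|=1. \tag{10}$$

**Step 2: compactness.** Fix $x_0$ and $0<r\le1/4$. Let $\mu$ be a median of $G_n$ on $B_r(x_0)$ under Lebesgue measure. Let $M^+$ and $M^-$ be the supremum and infimum of $G_n$ on $B_{\sqrt r}(x_0)$.

For $x\in B_r(x_0)$, condition on the event $F$ of Lemma 1(ii) at the point $R_nx$. Then Lemma 3 applies to $Z_h=X_{t+h}-X_t$ with radius $rR_n$, once $n$ is large. Put $\zeta=(Z_H+\xi)/R_n$. Then $E\zeta=0$ and $E|\zeta|^\gamma\le Cr^\gamma+o(1)$. By Lemma 1 and $E|\xi|<\infty$,
$$|EG_n(x+\zeta)-G_n(x)|\le C/e_n.$$

Let $A=\{G_n\le\mu\}\cap B_r(x_0)$. The point $x+\zeta$ leaves $B_{\sqrt r}(x_0)$ only if $|\zeta|\ge\sqrt r/2$. Hence (10) gives, with $C$ depending on $x_0$,
$$G_n(x+\zeta)\le M^+-(M^+-\mu)\mathbf 1_A(x+\zeta)+Cr^{-\gamma/2}|\zeta|^\gamma .$$
Take expectations and apply Lemma 3 to the set $R_n(A-x)$. Uniformly in $x\in B_r(x_0)$,
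$$G_n(x)\le M^+-c(M^+-\mu)+Cr^{\gamma/2}+o(1).$$
In the same way, $G_n(x)\ge M^-+c(\mu-M^-)-Cr^{\gamma/2}-o(1)$.

Thus $\omega(r)=\limsup_n\operatorname{osc}_{B_r(x_0)}G_n$ satisfies
$$\omega(r)\le(1-c)\,\omega(\sqrt r)+Cr^{\gamma/2}.$$
Since $\omega$ is finite and monotone, $\omega(0+)=0$. This holds for every $x_0$. By the Arzelà–Ascoli argument, a subsequence of $G_n$ converges locally uniformly to a continuous $G$. The limit inherits (10), so it is not affine.

**Step 3: the equation.** Let a quadratic polynomial $\phi$ touch $G$ from above at $x$. By (10), $G(x+v)\le\phi(x+v)+C|v|^4$ for all $v$. For $0<s\le1$ put $t_n=\lceil R_n^2\rceil$ and $h_n=\lceil sR_n^2\rceil$. For large $n$, condition on the event $F_n$ of Lemma 1(ii) at the point $R_nx$ and time $t_n$.

The variable $\zeta_n=(X_{t_n+h_n}-X_{t_n})/R_n$ has mean zero and covariance $(s+o(1))a_n$, where
$$a_n=E[\Gamma_{t_n,h_n}\mid F_n]/h_n\in\mathcal A_K.$$
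Burkholder's inequality gives $E|\zeta_n|^4\le Cs^2$ for large $n$. By (3), (10) and local uniform convergence, $EG(x+\zeta_n)\to G(x)$. Therefore
$$\liminf_n\operatorname{tr}(a_nD^2\phi)\ge-Cs, \tag{11}$$
with $C$ independent of $s$. Let $s\to0$ and use compactness of $\mathcal A_K$. Touching from below is symmetric. ∎

*Proof of Proposition 2.* For $d=1$, a saddle function is both convex and concave, hence affine. Let $d=2$ and take $\alpha$ from (F2).

Fix $R\ge1$ and $\epsilon\in(0,1)$. For $\sigma>0$ put
$$\psi_1(x)=\sup_w\Big\{G(w)-\frac{|x-w|^2}{2\sigma}\Big\}-\epsilon,\qquad \psi_2(x)=\inf_w\Big\{G(w)+\frac{|x-w|^2}{2\sigma}\Big\}+\epsilon .$$
Both are finite and locally Lipschitz because $\gamma<2$. For small $\sigma$,
$$G-\epsilon\le\psi_1<G<\psi_2\le G+\epsilon\quad\text{on }\bar B_{2R}.$$
A $C^2$ function touching $\psi_1$ from above has Hessian at least $-I/\sigma$ at that point, and a translate of it touches $G$ from above. The symmetric statements hold for $\psi_2$.

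Let $u_j\in C^2(B_{2R})\cap C(\bar B_{2R})$ solve
$$\operatorname{tr}D^2u_j=j\{(u_j-\psi_2)^+-(\psi_1-u_j)^+\},\qquad u_j=G\ \text{ on }\partial B_{2R}.$$
A solution exists because the right side is Lipschitz, and constants of large absolute value are sub- and supersolutions. A positive maximum of $\psi_1-u_j$ is interior, and there $j(\psi_1-u_j)=-\operatorname{tr}D^2u_j\le2/\sigma$. Likewise $j(u_j-\psi_2)\le2/\sigma$. So $|\operatorname{tr}D^2u_j|\le2/\sigma$.

A subsequence therefore converges locally uniformly to a function $u$ that lies in $W^{2,q}_{\rm loc}$ for all finite $q$, with $\psi_1\le u\le\psi_2$. This limit is superharmonic on $\{u<\psi_2\}$ and subharmonic on $\{u>\psi_1\}$.

At almost every point, $u$ has a second-order Taylor expansion. Almost everywhere on $\{u=\psi_1\}$ we thus have $\operatorname{tr}D^2u\le0$, while the touching property gives $\operatorname{tr}(aD^2u)\ge0$ for some $a\in\mathcal A_K$. A convex combination of $I$ and $a$ makes the trace zero. The set $\{u=\psi_2\}$ is treated in the same way, and elsewhere $u$ is harmonic.

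The coefficient matrix can be selected measurably, so (F2) applies to $u$. For $r\le R$ it gives
$$\min_\ell\sup_{B_r}|G-\ell|\le\epsilon+C(r/R)^{1+\alpha}R^\gamma .$$
Let $\epsilon\to0$ and then $R\to\infty$. ∎

*Proof of Theorem 1.* Suppose that $\bar g-\ell$ is unbounded for every affine $\ell$. Take $G$ from Proposition 1 with $1<\gamma<1+\alpha$. In each case we show that $G$ is affine, which is a contradiction.

*Case (i)* is Proposition 2.

*Case (ii).* In (11), Assumption 4 gives $a_n/\operatorname{tr}a_n=A_{t_n,h_n}+o(1)$. The matrix $A_{t_n,h_n}$ depends on $n$ and $s$, but not on $x$ or $\phi$. For each $s$ choose a limit point $A_s$ as $n\to\infty$. Then choose a limit point $A$ of $A_s$ as $s\to0$. This $A$ is positive definite.

By (11), $\operatorname{tr}(AD^2\phi)\ge0$ whenever $\phi$ touches $G$ from above. The reverse inequality holds from below. So $G(A^{1/2}\,\cdot)$ is harmonic in the viscosity sense, and hence harmonic. Its growth is subquadratic, so it is affine.

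*Case (iii).* By symmetry, assume $g\le\ell$ with $\ell$ affine. Then $\bar g\le\ell$ as well. Write
$$(\bar g-\ell)(R_nx)/e_n=G_n(x)+\lambda_n(x)$$
with $\lambda_n$ affine. The left side is nonpositive and tends to zero at $x=0$. Since $|G_n|\le1$ on $B_1$, we have $\lambda_n\le1$ on $B_1$ and $\lambda_n(0)\ge-1-o(1)$. So $\lambda_n$ has a limit point $\lambda$. The saddle function $G+\lambda$ is nonpositive and vanishes at the origin. By (F3) it is zero.

Hence $\bar g(x)-\beta'x$ is bounded for some $\beta$. Lemma 1(i) gives (5). Under Assumption 3(a), $g-\bar g$ is bounded, which gives the pointwise statement. By Lemma 1(i) again, $Y_t-\beta'X_t$ is transitory, and so is $y_t-\delta_y(t)-\beta'x_t$. The martingale $Y_t-\beta'X_t$ is then bounded in $L^2$, which is (6). ∎

*Proof of Proposition 3.* Write $x_1+ix_2=\rho e^{i\varphi}$ and $s=x_3/\rho$. A dot denotes $d/ds$. For a large integer $k\ge3$ we take $G=\operatorname{Re}w$, where
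$$w(x)=\rho\,\exp\Big\{ik(\varphi+\log\rho)-\int_0^s(\kappa+ik\nu)\Big\}. \tag{12}$$
Here $\kappa$ and $\nu$ are smooth odd real functions with $\kappa=(k-1)/s$ and $\nu=-1/s$ for $s\ge2$. For $|s|\ge2$ this gives
$$w=c_0\,(x_1+ix_2)^k\,|x_3|^{1-k+ik},\qquad c_0\ne0. \tag{13}$$
Thus $w$ is smooth on $\mathbb R^3\setminus\{0\}$ and even in $x_3$. The scaling identity in (7) is immediate from (12). It implies that $G$, with $G(0)=0$, is Lipschitz and that $|D^2G(x)|\le C/|x|$. It remains to choose $\kappa$ and $\nu$ so that the Hessian is uniformly indefinite.

**Step 1: the Hessian.** At the point $(1,0,s)$, take a direction $v$ and put
$$z=v_3-sv_1,\qquad\Theta=k(v_1+v_2-\nu z).$$
The first and second derivatives along $v$ of $\log\rho$, $\varphi$ and $s$ are, respectively,
$$(v_1,\ v_2^2-v_1^2),\qquad(v_2,\ -2v_1v_2),\qquad(z,\ -2v_1z-sv_2^2).$$
So $\partial_v\log w=v_1-\kappa z+i\Theta$. Using $\partial_v^2w/w=\partial_v^2\log w+(\partial_v\log w)^2$, we find $\partial_v^2w/w=\mathcal R+i\mathcal I$, where
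$$\mathcal R=-\Theta^2+(1+s\kappa)v_2^2+(\kappa^2-\dot\kappa)z^2,$$
$$\mathcal I=k\{v_1^2+(1+s\nu)v_2^2-\dot\nu z^2\}-2\kappa z\Theta .$$
We use $(\Theta,v_2,z)$ as linear coordinates for $v$, so that $v_1=\Theta/k-v_2+\nu z$.

**Step 2: choice of $\nu$.** On $[0,1]$ let $b_0=\{2/(1+s^2)\}^{1/2}$. Then $1\le b_0\le\sqrt2$ and $sb_0^2\le1$. For $\nu\ge0$,
$$(\nu-b_0)^2+(1+s\nu)b_0^2\le\nu^2+\nu-2b_0\nu+2b_0^2\le\Psi(\nu),$$
where
$$\Psi(\nu)=\max\{\nu^2-\tfrac74\nu+4,\ \nu^2-\nu+\tfrac52\}.$$
The last inequality need only be checked at $b_0=1$ and $b_0=\sqrt2$, by convexity in $b_0$.

The first branch of $\Psi$ applies on $[0,2]$, and $\int_0^2\Psi=43/6<8$. The Cauchy–Schwarz inequality gives $\int_0^2\Psi^{-1}>1/2$. Also $\int_2^\infty\Psi^{-1}=\pi/6>1/2$. Hence, for small $\epsilon>0$, the solution of
$$\dot\nu=(1+\epsilon)\Psi(\nu),\qquad\nu(0)=0,$$
stays finite on $[0,1]$. Approximating its derivative by an even polynomial, we obtain an odd polynomial $\nu$ with $\dot\nu>\Psi(\nu)>0$ on $[0,1]$.

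Just to the right of $s=1$, join this polynomial to $-1/s$ by a smooth convex combination, and extend it as an odd function. Then $1+s\nu\ge0$ everywhere. By compactness, for $b=(1+\epsilon_1)b_0$ with small $\epsilon_1>0$,
$$J_0:=(\nu-b)^2+(1+s\nu)b^2-\dot\nu\le-c<0\quad\text{on }[0,1]. \tag{14}$$
Neither $\nu$ nor $b$ depends on $k$.

**Step 3: choice of $\kappa$.** The functions $\kappa_0=2s/(1-s^2)$ and $(k-1)/s$ cross at a single point $s_k\in(0,1)$. Let $\kappa$ equal the first on $[0,s_k]$ and the second thereafter. On $[0,1]$ put
$$D=(1+s\kappa)b^2+\kappa^2-\dot\kappa .$$
Direct calculation gives $\dot\kappa_0-\kappa_0^2=(1+s\kappa_0)b_0^2$. So $D=(1+s\kappa)(b^2-b_0^2)$ on the first piece. On the second, $D=(1+s\kappa)b^2+\kappa^2k/(k-1)$. On both,
$$0<D<C_0^2(1+\kappa)^2, \tag{15}$$
with $C_0$ independent of $k$.

These inequalities are strict and linear in $\dot\kappa$. They therefore survive when the corner is smoothed in a small enough neighbourhood of $s_k$, with $\dot\kappa$ kept close to the interval between its one-sided limits. Smooth the corner in this way and extend $\kappa$ as an odd function.

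**Step 4: signs.** Let $s\ge0$. The form $\mathcal R$ is indefinite, as is seen by setting $z=0$. We claim that, for large $k$, the form $\mathcal I$ takes both signs on $\{\mathcal R=0\}$.

For the positive sign take $(\Theta,v_2,z)=(-\sqrt{1+s\kappa},\,1,\,0)$. Then $\mathcal R=0$ and $v_1<-1$, so $\mathcal I=k(v_1^2+1+s\nu)>0$.

For the negative sign and $s\le1$ take $(\Theta,v_2,z)=(\sqrt D,\,b,\,1)$. Then $\mathcal R=0$ and
$$\frac{\mathcal I}k=J_0+\frac\Theta k\Big\{\frac\Theta k+2(\nu-b)-2\kappa\Big\}.$$
If $k\ge C_0$, then (15) bounds the braces by $C_1-\kappa$, where $C_1=1+2\max_{[0,1]}|\nu-b|$. The second term is thus nonpositive where $\kappa\ge C_1$. Elsewhere it is at most $C_0(1+C_1)C_1/k$. By (14), $\mathcal I<0$ for large $k$.

For the negative sign and $s\ge1$ take $(\Theta,v_2,z)=(\sqrt{k(k-1)}/s,\,0,\,1)$. Then $\mathcal R=0$ and
$$\frac{s^2\mathcal I}{k}=\big(\sqrt{1-1/k}+s\nu\big)^2-s^2\dot\nu-2(k-1)\sqrt{1-1/k}.$$
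The functions $s\nu$ and $s^2\dot\nu$ are bounded and do not depend on $k$. So $\mathcal I<0$ for all $s\ge1$ once $k$ is large. This proves the claim. Fix such a $k$.

**Step 5: uniform ellipticity.** At any point off the axis, in the suitably rotated frame, the Hessian of $G$ is the quadratic form
$$\rho^{-2}|w|\,(\mathcal R\cos\psi-\mathcal I\sin\psi),\qquad\psi=\arg w .$$
By Step 4 it is indefinite for every $\psi$, and in particular nonzero. Negative $s$ is covered by symmetry. For $s$ in a bounded set, compactness shows that the largest eigenvalue and the absolute value of the smallest are uniformly comparable.

For large $|s|$, (13) shows that $\partial_v^2w$ is a nonzero complex multiple of $(v_1+iv_2)^2+O(|v|^2/|s|)$. The form $\operatorname{Re}\{e^{i\psi}(v_1+iv_2)^2\}$ has eigenvalues $1,0,-1$, so the same comparison holds there. On the axis, away from the origin, $D^2G=0$.

Write $D^2G=H^+-H^-$ for the positive and negative parts of the Hessian. Define
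$$a=I+\frac{|\operatorname{tr}D^2G|}{\operatorname{tr}\{(H^\mp)^2\}}\,H^\mp\quad\text{where }\pm\operatorname{tr}D^2G>0,$$
and $a=I$ elsewhere. Then $\operatorname{tr}(aD^2G)=0$, and the eigenvalue comparison gives $I\le a\le KI$ for some $K$. ∎

*Proof of Theorem 2.* Take $G$ and $a$ from Proposition 3. Call a continuous martingale *elliptic* if its covariance rate lies in some fixed class $\mathcal A_{K'}$.

**Step 1: Itô's formula.** Let $U$ be an elliptic martingale in $\mathbb R^3$ starting at zero. By the occupation time formula for its first coordinate, it spends zero time on the $x_3$-axis. Itô's formula for the convex function $(\epsilon^2+|x|^2)^{1/2}$, with $\epsilon\to0$, gives $E\int_0^T|U_s|^{-1}ds<\infty$.

Mollifications of $G$ have uniformly bounded gradients, and their Hessians are bounded by $C/|x|$. By dominated convergence, Itô's formula holds for $G(U)$. If $U$ solves the equation in (F4), then (7) gives
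$$G(U_s)=\int_0^s\nabla G(U)'dU .$$

**Step 2: the system for $d\ge3$.** Let $X$ consist of this $U$ and $d-3$ further independent Brownian motions. Put
$$g(x)=G(x_1,x_2,x_3)+Lx_1,\qquad L=1+\sup|\nabla G|.$$
Then $g(X)$ is a martingale whose variance rate is bounded above and away from zero. Sample at integer times: $x_t=X_t$ and $y_t=g(X_t)$. The Burkholder–Davis–Gundy inequality bounds all conditional moments of the increments. This proves (i).

**Step 3: Gaussian random walks for $d\ge6$.** Use independent Brownian motions to add to $U$ two orthogonal coordinates $U_4,U_5$, with variance rates $a_4,a_5$ chosen below. Put $\bar U=(U_1,\ldots,U_5)'$, $\bar a=\operatorname{diag}(a,a_4,a_5)$ and $b=(\nabla G',2,\tfrac12)'$. Let $q$ be the vector of diagonal entries of $\bar a$. Then
$$b'\bar ab-b'q=V+2a_4-\tfrac14a_5,\qquad V=\nabla G'a\nabla G-\sum_{i\le3}a_{ii}\partial_iG .$$
The function $V$ is bounded. Choose $a_4=1+\sup|V|$ and $a_5=4(V+2a_4)$. Then $\bar U$ is elliptic and $b'\bar ab=b'q$.

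Define
$$U_6=G(U)+2U_4+\tfrac12U_5=\int b'd\bar U,\qquad M=\int q'\bar a^{-1}d\bar U .$$
By construction, $\langle M,U_i\rangle=\langle U_i\rangle$ for $1\le i\le6$. Hence $\langle U_i-M/2\rangle=\langle M\rangle/4$.

Take a constant $\sigma^2\ge1+\sup q'\bar a^{-1}q/4$. Let $N$ be a continuous martingale orthogonal to $\bar U$, with variance rate $\sigma^2-q'\bar a^{-1}q/4$. The seven martingales
$$S_0=N-M/2,\qquad S_i=S_0+U_i\quad(1\le i\le6)$$
all have variance rate $\sigma^2$. By Lévy's theorem, each is a Brownian motion in the joint filtration. They satisfy
$$S_6=S_0+G(S_1-S_0,\,S_2-S_0,\,S_3-S_0)+2(S_4-S_0)+\tfrac12(S_5-S_0).$$
The vector $(S_0,\ldots,S_5)$ is elliptic, because its differential is obtained from that of $(N,\bar U)$ by a bounded matrix with bounded inverse. Take it as $X$, together with $d-6$ further independent Brownian motions, and take $S_6$ as the regressand. Sampling again gives (i).

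**Step 4: absence of a linear relation.** In both systems, $g(x)$ is $G(\Pi x)$ plus a linear term, where $\Pi$ has rank three. The linear term does not affect the residuals.

The processes $T^{-1/2}X_{Ts}$ are tight in $C[0,1]$. Every sequence of sample sizes thus has a subsequence along which they converge weakly to some $\tilde X$, and along which $O_{\log\sqrt T}$ converges to a rotation $O$. The limit $\tilde X$ is an elliptic martingale, since uniform integrability preserves the martingale property and the covariance bounds. By (7), $T^{-1/2}G(\Pi X_{Ts})$ converges jointly to $G(\tilde U_s)$, where $\tilde U=O\Pi\tilde X$ is elliptic.

Along a suitable fixed sequence of partitions, the realized covariation matrix of $(G(\tilde U),\tilde X)$ converges almost surely. By Step 1, simultaneously for all $\beta$ and all polynomials $Q$, the quadratic variation of $G(\tilde U)-\beta'\tilde X-Q$ on $[0,1]$ is at least
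$$c\int_0^1|\Pi'O'\nabla G(\tilde U_s)-\beta|^2ds .$$
This vanishes only if $\nabla G(\tilde U_s)$ is constant for almost all $s$. That event has probability zero. Indeed, on compact intervals where $\tilde U\ne0$, the process $\nabla G(\tilde U)$ is continuous and has quadratic variation $\int D^2G\,d\langle\tilde U\rangle\,D^2G$. This is nonzero because $D^2G\ne0$ off the axis.

Similarly, the time polynomials and the components of $\tilde X$ are almost surely linearly independent. Let $\mathcal E$ be the residual from the $L^2[0,1]$ projection of $G(\tilde U)$ on their span. We have shown that $\mathcal E\not\equiv0$ almost surely. Along the subsequence, the continuous mapping theorem gives
$$T^{-2}\sum_t\hat u_t^2\Rightarrow\int_0^1\mathcal E^2>0,\qquad T^{-4}\sum_t\Big(\sum_{j\le t}\hat u_j\Big)^2\Rightarrow\int_0^1\Big(\int_0^s\mathcal E\Big)^2ds>0. \tag{16}$$
Every sequence has such a subsequence, so (ii) follows. ∎

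*Proof of Corollary 1.* (i) The residual sum of squares is at most $\sum_t(y_t-\delta_y(t)-\beta'x_t)^2$. By Theorem 1, this has mean $O(T)$.

(ii) By (16), $T^{-4}\sum_t(\sum_{j\le t}\hat u_j)^2$ is bounded away from zero in probability. Also
$$\hat\omega^2\le(2l+1)T^{-1}\sum_t\hat u_t^2=O_p\big((l+1)T\big).$$
Hence $(l+1)\hat\eta/T$ is bounded away from zero in probability. Since $l=o(T)$, the statistic $\hat\eta$ diverges. ∎
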